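# A Racing Greedy Algorithm for Noisy Submodular Maximization at the Optimal Relative-Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization with budget $\kappa$ over $n$ elements, when marginal gains are observed with independent sub-Gaussian noise. Let $\sigma$ be the noise level in units of $f(OPT)/\kappa$. Previous worst-case guarantees for the ratio $1-1/e-\epsilon$ use at least order $n\sigma^2/\epsilon^2$ samples, which is the cost of estimating each element's gain to precision $\epsilon$ in these units. We show that the correct dependence on $1/\epsilon$ is linear. Given a constant-factor estimate of the optimum, and with $\bar\epsilon=\epsilon+1/\kappa+\kappa/n$, the noise costs
$$O\!\left(\frac{n\sigma^2}{\bar\epsilon}\Big(1+\frac{\log(1/\delta)}{\bar\epsilon\kappa}\Big)\right)$$
expected samples at failure probability $\delta$. For small $\bar\epsilon$, our lower bound matches this up to a constant factor, except in one window of parameters where it matches up to logarithms. We also prove that a quadratic dependence is necessary for non-monotone objectives and for matroid constraints.

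## 1 Introduction

Coverage objectives, data summaries and the spread of influence in a network all show diminishing returns. For a ground set $U$ of size $n$ and a function $f:2^U\to\mathbb R_{\ge0}$, write $\Delta f(S,u)=f(S\cup\{u\})-f(S)$. The function is submodular if $\Delta f(S,u)$ is nonincreasing in $S\subseteq U\setminus\{u\}$, and monotone if these gains are nonnegative. For a monotone submodular function with an exact value oracle, the greedy algorithm attains the ratio $1-1/e$ under a cardinality constraint [15]. Polynomially many queries cannot guarantee a better constant [14].

When gains come from simulation or human feedback, only noisy samples are available. Chen, Xing and Crawford [5] introduced a procedure, Confident Sample, that compares a gain with a threshold and stops early when the two are far apart. They applied it to monotone maximization under a cardinality constraint (MSMC), to unconstrained maximization (USM), and to monotone maximization under a matroid constraint (MSMM). Its savings depend on the instance. Near the threshold, its bound is that of a fixed-precision estimate, which is quadratic in the inverse error. We ask:

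> Can stopping early beat the quadratic rate on *every* instance?

For selecting a nearly best arm the answer is no [12], and each greedy step is such a selection. Nevertheless, the answer for MSMC is yes. Whenever greedy picks an element of the optimal solution, fewer optimal elements remain, and the guarantee of every later step improves. A step may therefore usually miss an element that is better by $D$, provided that it finds that element with probability proportional to $D$. This weaker task takes about $1/D$ samples per element instead of $1/D^2$. Our contributions are the following.

1. In Section 3 we give a selection procedure, Impatient Race (IR). Its expected shortfall against any element is controlled by the probability of selecting that same element. Its cost is linear in the inverse of its additive error.
2. In Section 4 we treat MSMC.
   - (a) RaceGreedy (RG) attains the ratio $1-1/e-\epsilon$, at constant confidence, with $O(n\log(4/\bar\epsilon)+n\sigma^2/\bar\epsilon)$ expected samples (Theorem 2). The value $\epsilon=0$ is allowed.
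   - (b) We prove a lower bound against all algorithms, which also covers the dependence on the confidence (Theorem 4).
3. In Sections 5 and 6 we show that the answer is no for USM, and no for MSMM even on a partition matroid with two parts.

### 1.1 Related Work

Our noise model is that of Singla, Tschiatschek and Krause [18] and of [5]. For the ratio $1-1/e-\epsilon$, the noise-dependent terms in their worst-case bounds are $\tilde O(n\kappa\sigma^2/\epsilon^2)$ and $\tilde O(n\sigma^2/\epsilon^3)$, respectively. Stochastic greedy [13] with repeated samples, as analyzed by Fourati et al. [10], needs $\tilde O(n+n\sigma^2/\epsilon^2)$ samples for a guarantee in expectation. This is the best earlier bound that we know in this model. Persistent noise [3], where repeating a query gives no new information, is a different problem.

In submodular bandits, the learner observes values of sets. Quinn and Aggarwal [17] obtain $(1-1/e)$-regret $O(\min\{(n\kappa)^{1/3}T^{2/3},n\kappa^3\})$ from bounded noisy values. Nikolaou and Terzi [16] obtain $\tilde O(\kappa\sqrt{nT})$ from exact values of adversarial functions. Averaging over rounds turns even a $\sqrt T$ regret bound into a sample bound quadratic in $1/\epsilon$.

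Several of our ingredients have earlier sources. Conforti and Cornuéjols [6] already track the overlap between the greedy and optimal solutions. Ratios above $1-1/e$ are known for exact oracles when $\kappa$ is bounded [15] or $\kappa/n$ is constant [8]. Abandoning an arm at a linear boundary comes from sequential testing [19] and from bandits with many arms [2, 4]. Our screening test uses growing batches in the manner of Assadi and Wang [1]. Our hard instances perturb those of Nemhauser and Wolsey [14] and of Feige, Mirrokni and Vondrák [7]. The new step is to make the overlap with the optimum pay for the errors of a deliberately unreliable selection rule.

## 2 Preliminary Definitions and Notations

Throughout, $f$ is submodular and $f(\emptyset)=0$. It is monotone except in Section 5. We write $OPT$ for an optimal solution and $f^*=f(OPT)>0$. We assume $2\le\kappa\le n$, use natural logarithms, and write $x_+=\max\{x,0\}$.

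**Noisy marginal gains.** A query $(S,u)$ returns a fresh independent sample $X$ with mean $\Delta f(S,u)$. The sample is $R$-sub-Gaussian for a known $R>0$, meaning that $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2R^2/2}$ for all $\theta$. For $u\in S$ we use the constant $0$ and make no query. Define
$$\sigma=\frac{\kappa R}{f^*},\qquad \bar\epsilon=\epsilon+\frac1\kappa+\frac\kappa n .$$

**Scale estimate.** A number $v$ is a scale estimate if $f^*\le v\le12f^*$. Our upper and lower bounds both assume that one is given. Proposition 3 shows how to compute it.

**Correctness.** An MSMC algorithm is $(\epsilon,\delta)$-correct if, whenever it is given a scale estimate, it returns a set $S$ with $|S|\le\kappa$ that satisfies $f(S)\ge(1-1/e-\epsilon)f^*$ with probability at least $1-\delta$.

## 3 Impatient Race Algorithm

Fix a set $S$ and write $\mu_u=\Delta f(S,u)\ge0$. IR draws $N$ random entrants and gives each a score that can only decrease. It always works on the entrant with the highest score.

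After $t$ samples, an entrant's score is at most its sample mean plus $R/t$. This bonus is far smaller than a valid confidence radius, so most entrants, including good ones, soon fall behind.

A *perturbed sample* is a sample plus an independent $\mathcal N(0,R^2)$ variable. The perturbation ensures that the running sums fluctuate under every noise distribution.

**Algorithm 1: Impatient Race (IR).** Input: $S$, $N\ge2$, $L\ge R$, $\eta>0$.

1. Set $H=\max\{2,\lceil NR^2/(L\eta)\rceil\}$ and $\rho=\max\{\eta,R/\sqrt H\}$.
2. For $j=1,\dots,N$, independently draw $u_j$ uniformly from $U$ and $V_j$ uniformly from $[0,1]$. Take a sample $X_j$ and a fresh perturbed sample $Y_{j,1}$ of $\mu_{u_j}$. Set $I_j=\min\{X_j+3R-LV_j,\;Y_{j,1}+R\}$.
3. Repeat the following. Let $j$ maximize $I_j$, breaking ties in favor of finished entrants.
   - If $j$ is finished, return $\hat u=u_j$.
   - Otherwise, with probability $1/H$, average $H$ fresh samples of $\mu_{u_j}$ into $\bar X$. Set $I_j\leftarrow\min\{I_j,\bar X+3\rho\}$ and mark $j$ finished.
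   - With the remaining probability, take the next perturbed sample $Y_{j,t}$. Set $I_j\leftarrow\min\{I_j,(Y_{j,1}+\dots+Y_{j,t}+R)/t\}$.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ for which the following statements hold.*

1. *IR takes $O\big(N+NR^2/(L\eta)\big)$ samples in expectation.*
2. *For every $o\in U$ with $\mu_o\le L$ and every $\beta\in[0,L]$,*
$$\mathbb E(\mu_o+\beta-\mu_{\hat u})_+\le\frac{5nL}{N}\,\Pr(\hat u=o)+C_1\Big(\eta+\frac{N\beta^2}{L}\Big).$$

The case $\beta=0$ gives the linear rate. A positive $\beta$ is used only in the analysis, where it produces the term $\kappa/n$ in $\bar\epsilon$. The proof is in Appendix A.

## 4 Monotone Submodular Maximization

### 4.1 Algorithm Description

Rescale $f$ and $R$ so that $v=\kappa$. Then $\kappa/12\le f^*\le\kappa$ and $R\le\sigma$.

RG first makes a coarse pass that collects elements with unusually large gains. It then fills the remaining positions by races. Later races use more entrants, because an optimal element found late has fewer subsequent steps to improve. They also tolerate a larger error, which keeps the total cost linear in $1/\alpha$.

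**Algorithm 2: RaceGreedy (RG).** Input: $\alpha\in(0,1/10]$.

1. Set $S=\emptyset$, $m=\lceil2R^2\log(1/\alpha)\rceil$, $L=8+R$ and $\Gamma=12000$.
2. For each $u\in U$, as long as $|S|<\kappa$, screen $u$ as follows.
   - For $j=0,\dots,\lceil\log_2(n/\kappa)\rceil$, average $m2^j$ fresh samples of $\Delta f(S,u)$. Reject $u$ as soon as an average is below $3+1/(j+1)$.
   - If $u$ is not rejected, add it to $S$.
3. Let $i_0=|S|$. For $i=i_0+1,\dots,\kappa$, add the output of $\mathrm{IR}(S,N_i,L,\eta_i)$ to $S$, where
$$\lambda_i=\alpha+\frac{\kappa-i}{\kappa},\qquad N_i=\Big\lceil\frac{\Gamma nL}{\kappa\lambda_i}\Big\rceil,\qquad \eta_i=\alpha\sqrt{\frac{\kappa}{\kappa-i+1}}.$$
4. Return $S$.

### 4.2 Theoretical Guarantee

The full algorithm sets $\alpha=c\bar\epsilon$ for a small absolute constant $c$. It runs RG $\lceil\log(2/\delta)/(\alpha\kappa)\rceil$ times and returns the solution with the largest estimated value.

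**Theorem 2.** *Let $0\le\epsilon\le1/2$ and $e^{-\bar\epsilon n}\le\delta\le1/4$. The full algorithm is $(\epsilon,\delta)$-correct, and its expected number of samples is*
$$O\!\left(\Big(n\log\frac4{\bar\epsilon}+\frac{n\sigma^2}{\bar\epsilon}\Big)\Big(1+\frac{\log(1/\delta)}{\bar\epsilon\kappa}\Big)\right).$$

Since $\bar\epsilon n\ge2\sqrt n$, the restriction on $\delta$ is mild. For constant $\delta$ the last factor is constant, and two special cases follow.

- Noise with $\sigma\le\sqrt\epsilon$ leaves the $O(n\log(1/\epsilon))$ query count of noiseless stochastic greedy unchanged.
- The exact ratio $1-1/e$ costs $O(n\log\kappa+n\sigma^2\min\{\kappa,n/\kappa\})$ samples.

A scale estimate can be computed at a cost that does not depend on $\epsilon$.

**Proposition 3.** *With no prior information about $f^*$, an algorithm can, with probability at least $1-\delta$, find a scale estimate within $O\big(n(1+\sigma^2)\log(n(1+\sigma)/\delta)\big)$ samples.*

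For the lower bound, let $K\ge100$ be a sufficiently large absolute constant, and put
$$\gamma=\begin{cases}\epsilon+K(\kappa/n+1/\kappa)&\text{if }n\ge\kappa^3,\\ \epsilon+K(\kappa/n+(\log\kappa)/\kappa)&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 4.** *Suppose $\gamma\le1/10$ and $\delta\le1/4$. For all $R,v>0$, every $(\epsilon,\delta)$-correct algorithm takes*
$$\Omega\!\left(\frac{n\sigma^2}{\gamma}\Big(1+\frac{\log(1/\delta)}{\gamma\kappa}\Big)\right)$$
*expected samples on some instance with scale estimate $v$ and Gaussian noise. The algorithm may query sets of any size.*

Suppose both theorems apply and $\sigma^2\ge\bar\epsilon\log(4/\bar\epsilon)$, so that the noise term dominates. The bounds then agree up to a constant factor if $n\ge\kappa^3$, or $n\le\kappa^2/\log\kappa$, or $\epsilon\ge(\log\kappa)/\kappa$. In the remaining window we leave a gap of $O(\log^2\kappa)$. The constants are large, and we have not optimized them. The proofs are in Appendix B.

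## 5 Non-monotone Submodular Objectives

For USM, the algorithm of [5] has ratio $1/3$. Randomized double greedy with repeated samples [9] has expected ratio $1/2-\epsilon$ and uses $\tilde O(n+n^3R^2/(\epsilon f^*)^2)$ samples. Here the quadratic rate cannot be avoided.

**Theorem 5.** *Let the ground set have size $2n$, with $n$ divisible by $6$, and suppose $\gamma'=\epsilon+4\sqrt{(\log n)/n}\le1/100$. Every USM algorithm that attains the ratio $1/2-\epsilon$ with probability at least $3/4$ takes $\Omega\big(n^3R^2/(\gamma'f^*)^2\big)$ expected samples on some instance with Gaussian noise, even when given a scale estimate.*

The proof is in Appendix C.

## 6 Matroid Constraints with Noisy Queries

Under a cardinality constraint, finding an optimal element improves the use of the whole remaining budget. A matroid can confine this benefit to a part of the ground set that carries little value. Two parts are enough to restore the quadratic rate.

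**Theorem 6.** *Let $\gamma\le1/10$ be as in (1). Let the ground set consist of two parts of size $n$, with at most $\kappa$ elements allowed from each. Every algorithm that attains the ratio $1-1/e-\epsilon$ with probability at least $3/4$ takes $\Omega(n\sigma^2/\gamma^2)$ expected samples on some monotone instance with Gaussian noise, even when given a scale estimate.*

The proof is in Appendix D.

# Appendix

The standard inequalities used below are stated in Appendix E.

## A Appendix for Section 3

Generate all the randomness of each entrant in advance. If an entrant with mean $\mu$ were run until it finished, its final score would be $I^*=\min\{A,B,M\}$, where
$$A=X+3R-LV,\qquad B=\min_{1\le t\le G}\frac{Y_1+\dots+Y_t+R}{t},\qquad M=\bar X+3\rho .$$
Here $G$ is geometric on $\{1,2,\dots\}$ with mean $H$. Given the entrant's element, $A$, $B$ and $M$ are independent. Different entrants are also independent.

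Current scores are upper bounds on final scores. The winner is finished, so it has the largest final score $W=\max_jI_j^*$. We first bound the distribution of $B$ and then prove the theorem.

**Lemma 7.** *Let $\rho_0=R/\sqrt H$. There is an absolute constant $C_0\ge7$ such that:*

- *(a) $\Pr(B>\mu-D)\ge D/(D+R)$ for $D>0$;*
- *(b) $\Pr(B>\mu+D)\le C_0R/(HD)$ for $D>0$;*
- *(c) $\Pr(B>\mu-D)\le C_0(D+\rho_0)/R$ for $D\ge0$.*

*Proof.* Rescale so that $R=1$. The Gaussian perturbation and Jensen's inequality give
$$e^{\theta^2/2}\le\mathbb Ee^{\theta(Y_t-\mu)}\le e^{\theta^2}.\tag{2}$$

For (a), the process $\exp(-D\sum_{s\le t}(Y_s-\mu)-D^2t)$ is a nonnegative supermartingale starting at $1$. If $B\le\mu-D$, it reaches $e^D$. By Ville's inequality this has probability at most $e^{-D}\le1/(1+D)$.

For the other parts, let $\xi_t=Y_t-\mu-D$ in (b) and $\xi_t=Y_t-\mu+D$ in (c). Put $Z_t=1+\sum_{s\le t}\xi_s$, and let $\tau$ be the first time that $Z_t\le0$. With $s_t=\Pr(\tau>t)$ and $b=1-1/H\ge1/2$, the probability to be bounded is
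$$\Pr(G<\tau)=\frac1H\sum_{t\ge1}b^{t-1}s_t.\tag{3}$$

In (b) with $D\ge1$, we have $s_t\le\mathbb Ee^{Z_t/2}\le e^{1/2-Dt/4}$, so (3) is at most $7/(HD)$. In (c), put $\theta=4D+2/\sqrt H$. The claim is trivial if $\theta>1$. In all remaining cases $\mathbb E\xi\in[-1,1/4]$.

In (b), let $g(z)=z$ and $d=D$. In (c), let $g(z)=(1-e^{-\theta z})/\theta$ and $d=1/(H\theta)$. In both cases $g>0$ on $(0,\infty)$, $g(1)\le1$, and $g(z)\ge-e^{-z}$ for $z\le0$. Moreover,
$$\mathbb Eg(z+\xi)\le(1+1/H)g(z)-d\qquad(z>0).$$
This is immediate in (b). In (c) it follows from $\mathbb Ee^{-\theta\xi}\ge e^{\theta^2/2-\theta D}\ge1+\theta^2/4\ge1+1/H$.

We now add a term that absorbs the jump below zero. Let $K_0=4e^6$ and $\Phi(z)=g(z)+K_0-e^{-z}$. For $z\le0$,
$$-\Phi(z)\le2e^{-z}-K_0\le e^{-2z}/K_0 .$$
Thus $\Phi(z)\mathbf 1[z>0]\le\Phi(z)+e^{-2z}/K_0$ for every $z$. By (2), $\mathbb Ee^{-\xi}\ge5/4$ and $\mathbb Ee^{-2\xi}\le e^6$. Hence, for $z>0$,
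$$\begin{aligned}\mathbb E[\Phi(z+\xi);\,z+\xi>0]&\le(1+\tfrac1H)g(z)-d+K_0-\tfrac54e^{-z}+\tfrac14e^{-2z}\\&\le(1+\tfrac1H)\Phi(z)-d .\end{aligned}$$

The numbers $a_t=\mathbb E[\Phi(Z_t);\tau>t]\ge0$ therefore satisfy $a_{t+1}\le(1+1/H)a_t-ds_t$. Multiply by $b^{t+1}$, use $b(1+1/H)\le1$, and sum over $t$. This gives $d\sum_{t\ge0}b^{t+1}s_t\le a_0\le K_0+1$. So (3) is at most $4(K_0+1)/(Hd)$, and both claims hold with $C_0=16(K_0+1)$. ∎

**Proof of Theorem 1.**

*Tails of a score.* Let $D>0$. Chebyshev's inequality gives $\Pr(M>\mu-D)\ge8/9$ and
$$\Pr(A>\mu-D)\ge\Pr(X\ge\mu-2R)\Pr(LV<D+R)\ge\frac34\cdot\frac{D+R}{D+L}.$$
Together with Lemma 7(a), this yields
$$\Pr(I^*>\mu-D)\ge\frac23\cdot\frac D{D+L}.\tag{4}$$

In the other direction, for $x\ge0$,
$$\Pr(A>\mu-x)\le\frac{\mathbb E(X-\mu+3R+x)_+}{L}\le\frac{4R+x}{L}.$$
Let $\pi(D)$ be the maximum, over elements, of $\Pr(\min\{A,B\}>\mu+D)$. The choice of $H$ gives $N\rho_0^2/L\le\eta$. Parts (b) and (c) of Lemma 7 then imply
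$$N\pi(D)\le\frac{4C_0\eta}{D}\quad(D>0),\qquad N\pi(-x)\le\frac{5C_0N(x+\rho_0)}{L}\quad(x\ge0).\tag{5}$$
For the second inequality, we multiplied the term $4R/L$ by the bound in (c), and the term $x/L$ by $1$.

*Number of samples.* Let $\nu$ be the number of entrants that finish during the race. Just before an entrant finishes, it leads with score $\min\{A,B\}$.

By (5), at most $4C_0$ entrants in expectation have $\min\{A,B\}>\mu+\rho$. When any other entrant finishes, we have $M\ge\mu+\rho$ with conditional probability at least $3/4$. Its score is then unchanged and the race ends. Hence $\mathbb E\nu\le4C_0+4/3$.

Each coin flip finishes an entrant with probability $1/H$, so the expected number of flips is $H\,\mathbb E\nu$. The expected number of samples is at most $2N+2H\,\mathbb E\nu$. This proves the first statement.

*Shortfall.* Let $W'=\max\{W,-\beta\}$. Since $\mu_{\hat u}\ge0$,
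$$(\mu_o+\beta-\mu_{\hat u})_+\le(\mu_o-W')_++(W+\beta-\mu_{\hat u})_+.\tag{6}$$

For the first term, define the nonincreasing function
$$p(w)=\frac23\cdot\frac{(\mu_o-w)_+}{(\mu_o-w)_++L}.$$
Let $W_{-j}\le W'$ be the largest final score of the entrants other than $j$. It is independent of entrant $j$. The events $\{u_j=o,\ I_j^*>W_{-j}\}$ are disjoint, and each implies $\hat u=o$. By (4), and because $(\mu_o-W')_+\le2L$,
$$\Pr(\hat u=o)\ge\frac1n\sum_j\mathbb Ep(W_{-j})\ge\frac Nn\,\mathbb Ep(W')\ge\frac{2N}{9nL}\,\mathbb E(\mu_o-W')_+ .$$

The second term of (6) has expectation $\int_{-\beta}^\infty\Pr(W-\mu_{\hat u}>D)\,dD$. A union bound over entrants bounds the integrand by $N\pi(D)$. For $D>3\rho$, Chebyshev's inequality for $M$ supplies a further factor $\rho^2/(D-3\rho)^2$. We apply (5) on three intervals.

- On $[-\beta,0]$, the integral is at most $5C_0N(\beta^2+\beta\rho_0)/L\le7.5\,C_0N\beta^2/L+2.5\,C_0\eta$.
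- On $[0,4\rho]$, it is at most $4\eta$ if $\rho=\eta$. Otherwise $\rho=\rho_0$, and it is at most $4\rho_0N\pi(0)\le20C_0\eta$.
- On $[4\rho,\infty)$, it is at most $(C_0\eta/\rho)\int_{4\rho}^\infty\rho^2(D-3\rho)^{-2}dD=C_0\eta$.

The second statement follows with $C_1=24C_0$. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 2

We work in units where $v=\kappa$. We first control the screening errors, then analyze one run of RG, and finally amplify its success probability.

Call a screened element *light* if its true gain at its turn is below $2$, and *heavy* if that gain exceeds $8$. Let $E_1$ be the number of accepted light elements. Let $E_2$ be the sum of the gains, at their turns, of the rejected heavy elements of $OPT$.

**Lemma 8.** *Screening takes $O(nm)$ samples in expectation, and $\mathbb Ee^{E_1+E_2}\le e^{3\alpha\kappa}$.*

*Proof.* Condition on the history before a test. By Hoeffding's inequality, a light element passes the last stage with probability at most $\alpha^{n/\kappa}\le\alpha\kappa/n$.

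A heavy element of gain $\mu$ exceeds every threshold by at least $\mu/2$. It is therefore rejected with probability at most
$$\sum_{j\ge0}e^{-m2^j\mu^2/(8R^2)}\le2\alpha^{2\mu}\le\alpha e^{-\mu}.$$

In conditional expectation, a test multiplies $e^{E_1+E_2}$ by at most $1+2\alpha\kappa/n$ for a light element, by at most $1+\alpha$ for a heavy element of $OPT$, and by $1$ otherwise. This proves the moment bound.

At most $\kappa$ elements are accepted, and each costs $O(mn/\kappa)$ samples. A rejection at stage $0$ costs $m$ samples. A rejection at stage $j\ge1$ costs less than $m2^{j+1}$, and it requires the averages of stages $j-1$ and $j$ to differ by more than $1/(j(j+1))$. Since $m\ge R^2$, it has probability at most $\exp(-2^j/(6j^2(j+1)^2))$. Summing over $j$ gives an expected rejection cost of $O(m)$ per element. ∎

**Lemma 9.** *There are absolute constants $c_2\in(0,1/7]$ and $C_2$ such that, with probability at least $1-e^{-\alpha\kappa}$, the output of RG satisfies*
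$$\frac{f(S)}{f^*}\ge\min\Big\{\frac34,\ 1-\frac1e+c_2\Big(\frac1\kappa+\frac\kappa n\Big)-C_2\alpha\Big\}.$$

*Proof.* Number the additions $1,\dots,\kappa$, with the screening additions first. Let $S_i$ be the set after addition $i$, let $g_i$ be the true gain of that addition, and put $h_i=f^*-f(S_i)$. Define $\lambda_i,N_i,\eta_i$ for every $1\le i\le\kappa$ by the formulas of Algorithm 2. Set
$$c_1=\frac1{48C_1},\qquad\beta_i=\frac{c_1L}{N_i}\le\frac1{48}.$$

If there is a race step, then every element was screened. For $i>i_0$, let $O_i$ consist of the elements of $OPT\setminus S_{i-1}$ that were not heavy at their turn. By submodularity, their gains at $S_{i-1}$ are at most $8$.

Let $J_i$ indicate that race $i$ selects an element of $O_i$, and put $y_i=\sum_{i_0<j<i}J_j$. Then $|O_i|\le\kappa-y_i$. Define
$$\ell_i=\frac1\kappa\sum_{o\in O_i}\big(\Delta f(S_{i-1},o)+\beta_i-g_i\big)_+\in[0,9].$$
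Write $\mathbb E_i$ for expectation given the history before race $i$. Summing Theorem 1 over $O_i$ gives
$$\mathbb E_i\ell_i\le\frac{5\lambda_i}{\Gamma}\,\mathbb E_iJ_i+C_1(\eta_i+c_1\beta_i).\tag{7}$$

*A pathwise inequality.* Consider an outcome with $h_\kappa\ge f^*/4$, since on every other outcome the conclusion holds. Then $h_i\ge\kappa/48$ for all $i$.

At a race step, put $x_i=\ell_i+E_2/\kappa$. Monotonicity and submodularity give
$$h_{i-1}\le E_2+\sum_{o\in O_i}\Delta f(S_{i-1},o)\le|O_i|(g_i-\beta_i)+\kappa x_i .$$
We claim that
$$g_i\ge\frac{h_{i-1}}\kappa+\beta_i+\frac{y_i}{48\kappa}-3x_i.\tag{8}$$
If $h_{i-1}>\kappa x_i$, then $O_i\ne\emptyset$ and
$$g_i-\beta_i\ge\frac{h_{i-1}-\kappa x_i}{\kappa-y_i}\ge\Big(\frac{h_{i-1}}\kappa-x_i\Big)\Big(1+\frac{y_i}\kappa\Big),$$
which implies (8). Otherwise the right side of (8) is at most $2/48-2h_{i-1}/\kappa\le0$, and (8) holds again.

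A screening addition satisfies $g_i\ge h_{i-1}/\kappa+\beta_i-2\cdot\mathbf 1[\text{the element is light}]$, because $h_{i-1}\le\kappa$.

Let $q=1-1/\kappa$. Unroll $h_i=h_{i-1}-g_i$ using these bounds, together with $1/4\le q^{\kappa-i}\le1$ and
$$\frac1\kappa\sum_{i>i_0}y_i=\sum_{i>i_0}\frac{\kappa-i}{\kappa}J_i\ge\sum_{i>i_0}\lambda_iJ_i-\alpha\kappa .$$
We obtain
$$h_\kappa\le q^\kappa f^*-\frac14\sum_{i=1}^\kappa\beta_i+\alpha\kappa+Z,\tag{9}$$
where
$$Z=3(E_1+E_2)+\sum_{i>i_0}\Big(3\ell_i-\frac{\lambda_iJ_i}{192}\Big).$$

*Concentration.* The variable $Z$ is defined on every outcome, and we bound it without conditioning on $h_\kappa$. For $a,b\in[0,1]$ we have $e^{a-b}\le1+2a-b/2$. Apply this with $a=\ell_i/9$ and $b=\lambda_iJ_i/5184$. Since $10/(9\Gamma)\le1/10368$, the term $-b/2$ absorbs the first term of (7). Therefore
$$\mathbb E_i\exp\Big(\frac1{27}\Big(3\ell_i-\frac{\lambda_iJ_i}{192}\Big)\Big)\le\exp\Big(\frac{2C_1}9(\eta_i+c_1\beta_i)\Big).$$
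Using Lemma 8 and $\sum_i\eta_i\le2\alpha\kappa$, we get
$$\log\mathbb Ee^{Z/27}\le3\alpha\kappa+\frac{2C_1}{9}\Big(2\alpha\kappa+c_1\sum_i\beta_i\Big).$$
By Markov's inequality, with probability at least $1-e^{-\alpha\kappa}$,
$$Z\le(108+12C_1)\alpha\kappa+\frac18\sum_i\beta_i .$$

Finally, $N_i\le2\Gamma nL/(\kappa\lambda_i)$ and $\sum_i\lambda_i\ge\kappa/4$, so $\sum_i\beta_i\ge c_1\kappa^2/(8\Gamma n)$. Also $q^\kappa\le e^{-1-1/(2\kappa)}\le1/e-1/(7\kappa)$. Substitute these bounds in (9) and use $\kappa/12\le f^*\le\kappa$. The lemma follows with $c_2=c_1/(64\Gamma)$ and $C_2=12(109+12C_1)$. ∎

**Proof of Theorem 2.** Take $\alpha=c_2\bar\epsilon/(C_2+1)$, which is at most $1/10$. By Lemma 9, one run has value at least $(1-1/e-\epsilon+\alpha)f^*$ with probability at least $1-e^{-\alpha\kappa}$. Among $k=\lceil\log(2/\delta)/(\alpha\kappa)\rceil$ runs, at least one does so with probability at least $1-\delta/2$.

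Estimate each solution's value by summing estimates of its successive gains. Use $\lceil1152R^2\log(4k/\delta)/(\alpha^2\kappa)\rceil$ fresh samples per gain. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $k$ estimates have error at most $\alpha\kappa/24\le\alpha f^*/2$. Choosing the largest estimate then loses at most $\alpha f^*$. This proves correctness.

For the cost, $\alpha=\Omega(1/\kappa)$ implies $\lambda_i=\Omega((\kappa-i+1)/\kappa)$ and $\sum_i1/\lambda_i=O(\kappa\log(1/\alpha))$. Hence $\sum_iN_i=O(nL\log(1/\alpha))$, and
$$\sum_i\frac{N_iR^2}{L\eta_i}=O\Big(\frac{nR^2}{\kappa\alpha}\sum_i\sqrt{\frac\kappa{\kappa-i+1}}\Big)=O\Big(\frac{nR^2}\alpha\Big).$$
By Theorem 1, Lemma 8 and $L\le9+R^2$, one run costs $O(n\log(1/\alpha)+nR^2/\alpha)$ expected samples.

Evaluating one solution costs $O(\kappa+R^2\alpha^{-2}\log(k/\delta))$. Since $k=O(\log(1/\delta))$ and $\log(1/\delta)\le\bar\epsilon n$, this is $O(n+nR^2/\alpha)$. Multiplying by $k$ and using $R\le\sigma$ completes the proof. ∎

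### B.2 Proof of Proposition 3

We use threshold passes at constant relative precision. Sample each singleton once. Let $w_1$ be the largest observation plus $R\sqrt{2\log(4n/\delta)}$, and put $w_j=2^{1-j}w_1$.

Pass $j$ starts from the empty set and scans $U$ until the set has size $\kappa$. It estimates each gain to within $w_j/4$, with failure probability $\delta/(n2^{j+1})$, and accepts the element if the estimate is at least $w_j/2$. If the accepted estimates sum to at least $\kappa w_j/2$, the algorithm returns $v=3\kappa w_j$. Otherwise it starts the next pass.

With probability at least $1-\delta$, all these estimates are accurate and
$$f^*/\kappa\le w_1\le f^*+2R\sqrt{2\log(4n/\delta)}.$$
Each accepted gain is then between $1/2$ and $3/2$ times its estimate. If pass $j$ returns, then $f^*\ge\kappa w_j/4=v/12$.

If pass $j$ does not return, its set has fewer than $\kappa$ elements and value at most $3\kappa w_j/4$. Every remaining gain is at most $3w_j/4$, so $f^*\le3\kappa w_j/2=3\kappa w_{j+1}$.

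Thus every executed pass has $w_j\ge f^*/(3\kappa)$. In particular, the algorithm stops and $v\ge f^*$. With $\Lambda=\log(n(1+\sigma)/\delta)$, there are $O(\Lambda)$ passes, and pass $j$ costs $O(n+nR^2\Lambda/w_j^2)$. Summing gives the claim. ∎

### B.3 Proof of Theorem 4

We take a Nemhauser–Wolsey instance and give its hidden elements a small extra weight. An algorithm must then find about a $\gamma$ fraction of them from this weak signal alone. All noise in the lower bounds is $\mathcal N(0,R^2)$, and by rescaling we may choose the value of $v$.

Let $r=\lfloor\gamma\kappa\rfloor$ and $q=1-1/\kappa$. For integers $s\ge0$, put
$$\psi(s)=\begin{cases}q^s&s\le\kappa,\\ q^\kappa(2-s/\kappa)_+&s\ge\kappa,\end{cases}\qquad d(s)=\kappa\big(\psi(s)-\psi(s+1)\big).$$
The function $d$ is nonincreasing, satisfies $\psi\le d\le1$, and vanishes for $s\ge2\kappa$.

For $O\subseteq U$, write $x=|S\setminus O|$, $y=|S\cap O|$ and $\chi(y)=(1-(y-r)_+/\kappa)_+$. For $\omega\in[0,1]$, define
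$$g_O(S)=\kappa-\kappa\,\psi(x+\min\{y,r\})\,\chi(y),\qquad f_O(S)=g_O(S)+\omega y .$$
Fix an order on $U$. Say that $S$ *reveals* $O$ if at least $r$ of its first $\min\{|S|,2\kappa\}$ elements lie in $O$.

**Lemma 10.** *The function $g_O$ is monotone and submodular, with gains in $[0,1]$. If $S$ does not reveal $O$, the gain of every $u\notin S$ equals $d(|S|)$. The number $2\kappa$ is a scale estimate for $f_O$. If $\omega=10\gamma$ and $|O|\ge\kappa$, every feasible $(1-1/e-\epsilon)$-approximation to $f_O$ reveals $O$.*

*Proof.* The gain of $u\notin O$ is $d(x+\min\{y,r\})\chi(y)$. The gain of $u\in O$ is $d(x+y)$ for $y<r$, is $\psi(x+r)$ for $r\le y<r+\kappa$, and is $0$ afterwards. These gains lie in $[0,1]$. They are nonincreasing in $x$ and $y$, where we use $\psi\le d$ at $y=r$.

For $y<r$, all gains equal $d(|S|)$. A non-revealing set of size above $2\kappa$ contains a set at which all gains are $d(2\kappa)=0$, so its gains also vanish.

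Since $\chi(y)\le q^{(y-r)_+}$, every $\kappa$-set has $g_O\ge\kappa(1-q^\kappa)\ge\kappa/2$. Also $f_O\le2\kappa$ on feasible sets. So $2\kappa$ is a scale estimate.

Now let $\omega=10\gamma$ and $|O|\ge\kappa$. Any $\kappa$ elements of $O$ have value at least $\kappa-r+\omega\kappa\ge(1+9\gamma)\kappa$. An approximate solution therefore has value at least
$$(1-1/e-\gamma)(1+9\gamma)\kappa\ge(1-1/e+3.5\gamma)\kappa .$$
A feasible non-revealing set has value at most
$$\kappa(1-q^\kappa)+\omega r\le(1-1/e)\kappa+1+\gamma\kappa .$$
This is smaller, because $\gamma\kappa\ge1$. ∎

Put each element into $O$ independently with probability $p=2\kappa/n\le1/2$. For large $K$, the condition $\gamma\le1/10$ forces $\kappa$ to be large, so $\Pr(|O|<\kappa)\le0.01$. We also have
$$\zeta:=\Pr\big(\mathrm{Bin}(2\kappa,2p)\ge r/2\big)\le\Big(\frac{16e\kappa^2}{nr}\Big)^{r/2}\le n^{-4}.\tag{10}$$
To check the last inequality, use $r\ge\gamma\kappa/2$. If $n<\kappa^3$, the base is at most $1/e$ and $r\ge(K/2)\log\kappa$. If $n\ge\kappa^3$, the base is at most $n^{-1/3}$ and $r\ge K/2$. Both cases give at most $n^{-K/12}$.

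In the *ideal experiment*, the query $(S,u)$ has mean $d(|S|)+\omega\mathbf 1[u\in O]$. Fix the algorithm's internal randomness. Let $\Lambda_u(t)$ be the likelihood ratio of $u\in O$ against $u\notin O$ in this experiment, computed from the first $t$ answers. It is a product over the queries to $u$. Define the set of flagged elements by
$$F_t=\{u:\Lambda_u(t')\ge2\text{ for some }t'\le t\}.$$

**Lemma 11.** *In the ideal experiment with at most $T$ queries, the following hold.*

1. *Given the first $t$ answers, the memberships in $O$ are independent, and each $u\notin F_t$ lies in $O$ with probability at most $2p$.*
2. $\mathbb E|F_T\cap O|\le12p\omega^2T/R^2$.

*Both statements remain true if $d$ is replaced by $0$.*

*Proof.* The prior and the likelihood both factor over elements. The posterior odds of $u$ are $\Lambda_u(t)p/(1-p)$, which gives the first statement.

For the second, fix $u$. Let $P_1$ and $P_0$ be the laws of the transcript given $u\in O$ and $u\notin O$, and let $F$ be the event $u\in F_T$. Changing measure at the first time $u$ is flagged gives $P_0(F)\le P_1(F)/2$. If $T_u$ counts the queries to $u$, then
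$$\frac{P_1(F)}{12}\le\Big(\sqrt{P_1(F)}-\sqrt{P_0(F)}\Big)^2\le\mathrm{KL}(P_0\|P_1)=\frac{\omega^2\,\mathbb E[T_u\mid u\notin O]}{2R^2}\le\frac{\omega^2\,\mathbb ET_u}{R^2}.$$
Multiply by $p$ and sum over $u$. ∎

**Lemma 12.** *An algorithm that makes at most $T$ noisy queries to $f_O$, for the random set $O$, outputs a revealing set with probability at most*
$$\frac{24p\omega^2T}{rR^2}+\zeta+\frac{\sqrt{T\zeta}}{2R}.$$

*Proof.* Consider the ideal experiment first. By Lemma 11(1), any set $S$ determined by the first $t$ answers satisfies
$$\Pr\big(S\text{ reveals }O\text{ and }|F_t\cap O|\le r/2\big)\le\zeta.\tag{11}$$
Let $\mathcal E$ be the event that $|F_T\cap O|>r/2$ or that the output reveals $O$. By (11), Lemma 11(2) and Markov's inequality, its ideal probability is at most $24p\omega^2T/(rR^2)+\zeta$.

In the real experiment, define $F_t$ by the same function of the transcript. Stop both experiments as soon as $|F_t\cap O|>r/2$. The event $\mathcal E$ is determined by $O$ and the stopped transcript.

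By Lemma 10, the two means differ only at revealing queries, and there by at most $1$. The chain rule and (11) bound the divergence of the stopped ideal law from the stopped real law by $T\zeta/(2R^2)$. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 4.** Take $\omega=10\gamma$ and $v=2\kappa$. On every $f_O$ we have $\sigma=\Theta(R)$. We prove the two terms separately.

*The first term.* Let $T=10^{-5}nR^2/\gamma$, and suppose that the expected cost is at most $T/4$ on every $f_O$. Stop the algorithm if it would exceed $T$ queries. By Lemma 10, it still outputs a revealing set with probability at least $3/4-1/4-0.01$. But Lemma 12, with $r\ge\gamma\kappa/2$, $\gamma\ge1/n$ and (10), bounds this probability by $0.2$. This is a contradiction.

*The second term.* Let $P_O$ be the law of the transcript on $f_O$, and let $\bar T$ be the expected cost on $f_\emptyset$. For a fixed query and a random $O$, the means under $f_O$ and $f_\emptyset$ have expected squared difference at most $2p\omega^2+2\zeta\le4p\omega^2$. Therefore
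$$\mathbb E_O\,\mathrm{KL}(P_\emptyset\|P_O)\le\frac{2p\omega^2\bar T}{R^2},\qquad\mathbb E_O\,P_\emptyset(\text{the output reveals }O)\le\zeta .$$
By Markov's inequality, some $O$ with $|O|\ge\kappa$ has divergence at most $4p\omega^2\bar T/R^2$ and is revealed under $P_\emptyset$ with probability at most $0.1$. Under $P_O$, the output fails to reveal it with probability at most $\delta$. Hence
$$\frac{4p\omega^2\bar T}{R^2}\ge0.9\log\frac1\delta-\log2\ge0.4\log\frac1\delta .$$
This gives $\bar T\ge nR^2\log(1/\delta)/(2000\kappa\gamma^2)$. ∎

## C Appendix for Section 5

**Proof of Theorem 5.** Split the ground set into parts $U_1,U_2$ of size $n$. The first part will allow essentially no ratio above $1/2$. The second carries a small amount of additional value that is costly to find.

*The first part.* Draw independent uniform signs $s_u$ for $u\in U_1$. With $\phi(z)=((|z|-\gamma'n)_+)^2$, define the following version of the instance of [7]:
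$$g(S)=\frac1n\Big(|S|(n-|S|)+\phi\Big(\sum_{u\in S}s_u\Big)\Big).$$
Mixed second differences of $|S|(n-|S|)$ equal $-2$. Those of the $\phi$ term are at most $2$, since $\phi'$ is $2$-Lipschitz. So $g$ is nonnegative and submodular.

For any fixed set, the $\phi$ term is nonzero with probability at most $2e^{-\gamma'^2n/2}\le n^{-4}$. In particular, with probability at least $0.99$, the number $k$ of positive signs is at least $(1-\gamma')n/2$. The set of positive elements then has value at least $k(1-2\gamma')\ge(1-3\gamma')n/2$.

*The second part.* Divide $U_2$ into $n/6$ groups of six. In group $j$, independently choose a uniform ordered pair $(a_j,b_j)$ of distinct elements. Let $h(S)$ count the groups with $a_j\in S$ and $b_j\notin S$. This is a directed cut function. With $\omega=240\gamma'$, set
$$f(S)=g(S\cap U_1)+\omega h(S).$$
We always have $n/4\le f^*\le2n$, so $v=2n$ is a scale estimate. With probability at least $0.99$,
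$$(\tfrac12-\gamma')f^*\ge(\tfrac12-\gamma')(\tfrac12-1.5\gamma'+40\gamma')n>\frac n4+0.45\cdot\frac{\omega n}6.\tag{12}$$

*The algorithm's output.* Let $T=cnR^2/\gamma'^2$ for a small constant $c$, and suppose that the expected cost is always at most $T/100$. Stop the algorithm if it would exceed $T$ queries, which has probability at most $0.01$.

Compare with the experiment whose answers omit the $\phi$ term. There the queries and the output are independent of the signs. Each query has a different mean in the two experiments with probability at most $2n^{-4}$, and the difference is at most $2$. The divergence from the real experiment is thus at most $4Tn^{-4}/R^2$. By Pinsker's inequality, the real output has $g(S\cap U_1)>n/4$ with probability at most $0.01$.

Next compare with the experiment in which queries to group $j$ return pure noise. There the output scores in group $j$ with probability at most $9/30$. The divergence of the real experiment from this one is at most $\omega^2\mathbb ET_j/(2R^2)$, where $T_j$ counts the real queries to the group. Pinsker's and Jensen's inequalities give, for small $c$,
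$$\frac{\mathbb Eh(S)}{n/6}\le0.3+\sqrt{\frac{6\omega^2T}{4nR^2}}\le0.31 .$$
So $h(S)\ge0.45\,n/6$ with probability below $0.69$.

By (12), the original algorithm succeeds with probability at most $0.69+0.03<3/4$, a contradiction. Since $f^*=\Theta(n)$, the theorem follows. ∎

## D Appendix for Section 6

**Proof of Theorem 6.** Let the parts be $U_1$ and $U_2$. Draw independent sets $O\subseteq U_1$ and $O'\subseteq U_2$ as in Appendix B.3. With $\omega=10\gamma$, put
$$f(S)=g_O(S\cap U_1)+\omega|S\cap O'| .$$
Then $\kappa/2\le f^*\le2\kappa$, so $v=2\kappa$ is a scale estimate and $\sigma=\Theta(R)$.

With probability at least $0.98$, both hidden sets have at least $\kappa$ elements, and then $f^*\ge(1+9\gamma)\kappa$. The calculation in Lemma 10 shows that an approximate solution must then either reveal $O$ in its first part or contain at least $\kappa/10$ elements of $O'$.

Let $T=10^{-6}nR^2/\gamma^2$, and suppose that the expected cost is always at most $T/4$. Stop the algorithm if it would exceed $T$ queries. When we study one part, we treat the other as internal randomness.

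On $U_1$, Lemma 12 with extra weight $0$ shows that the output reveals $O$ with probability at most $0.01$. On $U_2$, the experiment is exactly the ideal one with $d=0$. Lemma 11 gives
$$\mathbb E|S\cap O'|\le\frac{12p\omega^2T}{R^2}+2p\kappa\le0.01\kappa .$$
Hence $|S\cap O'|\ge\kappa/10$ with probability at most $0.1$.

The original algorithm therefore succeeds with probability at most $0.02+0.25+0.01+0.1<3/4$, a contradiction. ∎

## E Technical Lemmas

The following facts are standard; see, for example, [11].

**Lemma 13 (Concentration).**

1. *An $R$-sub-Gaussian variable has variance at most $R^2$.*
2. *(Hoeffding.) A sum of independent $R_i$-sub-Gaussian variables deviates from its mean by at least $x$, in a given direction, with probability at most $\exp(-x^2/(2\sum_iR_i^2))$.*
3. *(Ville.) A nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.*
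4. *A binomial variable $X$ satisfies $\Pr(X\ge x)\le(e\,\mathbb EX/x)^x$ for $x>0$.*

**Lemma 14 (Information).** *Run one adaptive algorithm against two oracles with $\mathcal N(0,R^2)$ noise, up to a common stopping rule. Let $P,Q$ be the laws of the transcripts, and let $D_t$ be the difference between the two means at query $t$. If the expected number of queries under $P$ is finite, then*
$$\mathrm{KL}(P\|Q)=\frac1{2R^2}\,\mathbb E_P\sum_tD_t^2 .$$
*The same holds when the laws include a hidden parameter with a common prior. For any laws $P,Q$ and any event $\mathcal E$, the divergence $\mathrm{KL}(P\|Q)$ is at least each of*
$$2\big(P(\mathcal E)-Q(\mathcal E)\big)^2,\qquad\Big(\sqrt{P(\mathcal E)}-\sqrt{Q(\mathcal E)}\Big)^2,\qquad P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2 .$$
*The first of these bounds is Pinsker's inequality.*
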